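# Learning Recursive Key-Determinate Horn Programs from Entailment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact learning of function-free Horn programs of constant arity when recursion is unrestricted. A program is *key-determinate* if, in each clause, all variables can be reached from a constant number of them through determinate literals that have one input argument and whose predicates occur in no head. We show that these programs are learnable in polynomial time from equivalence and entailment queries. A clause may have any number of variables, any depth, and any number of recursive literals. The learner needs neither a derivation order nor a subsumption procedure. We also prove a superpolynomial lower bound for determinate programs that are allowed to derive their determinate literals.

## 1 Introduction

Recursion is the reason a short Horn program can describe arbitrarily long computations. It is also one of the main obstacles to learning such programs efficiently.

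Speedup learning gives an example. Reddy and Tadepalli (1997, 1998) represent goal-decomposition rules as Horn clauses, so that learning control knowledge becomes learning a Horn program. Even simple rules of this kind are recursive: to clear a block, first clear the block on top of it. Their conditions are often determinate, since they refer to *the* block on top or *the* next situation. It is therefore natural to ask whether determinacy makes recursive programs learnable.

In the propositional case recursion does no harm: all Horn programs are learnable with queries (Angluin, Frazier, & Pitt, 1992; Frazier & Pitt, 1993). In the first-order case without membership queries, Cohen (1995a, 1995b) showed that a single determinate clause of constant depth with a constant number of recursive calls is learnable, and that its natural generalizations are hard. With queries, Arimura (1997) learned acyclic programs without local variables. Reddy and Tadepalli (1998) learned acyclic determinate programs, given the derivation order of the atoms. In a function-free program without constants, acyclicity excludes recursion altogether. Khardon (1999) and Arias and Khardon (2002) allow arbitrary recursion, but use a number of queries exponential in the number of variables per clause. Other algorithms rely on additional kinds of queries (Krishna Rao & Sattar, 2001; Selman & Fern, 2011). Konev, Lutz, Ozaki, and Wolter (2018) achieve polynomial time with unrestricted recursion when heads are unary and bodies are directed trees.

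We show that acyclicity can be dropped for function-free determinate programs, provided that the determinate literals have a single input and are supplied by the data. Bodies may contain cycles and arbitrary further literals, and heads may have any constant arity. The class contains all propositional programs and all non-generative function-free programs with a bounded number of variables per clause. To our knowledge, no earlier polynomial-time algorithm with these two queries allows unrestricted recursion together with bodies of unbounded treewidth. We also show that the condition on the source of the determinate literals cannot simply be removed.

The difficulty is that the least general generalization of two examples may be entailed for the wrong reason. Clauses can fire on unrelated parts of it and reach the head by a long derivation. We avoid this by learning the nonderived part of a body, its *skeleton*, separately from the rest. Each counterexample is generalized until its skeleton belongs to a collection that we prove to be of polynomial size. On a fixed skeleton, what remains is a propositional problem.

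Section 2 defines the class. Section 3 gives the algorithm, its analysis, and the lower bound. Section 4 discusses consequences and limitations.

## 2 Preliminaries

Fix $s$ predicate symbols of arity at most $k$, where arity zero is allowed. Programs contain no function symbols or constants, so constants in examples behave like variables. All clauses $p\to q$ are definite and **non-generative**: every variable of the head $q$ occurs in the body $p$. The predicates are divided into **extensional** and **intensional** ones, and only intensional predicates occur in the heads of the target program $\Sigma$. The $j$th argument of an atom $\alpha$ is written $\alpha[j]$.

**Definition 1.** A **structure** $A$ is a finite set $\operatorname{dom}A$ of elements together with a set of atoms over them. Its number of elements is $|A|$. Its **skeleton** $A^\circ$ has the same elements and only the extensional atoms. A **homomorphism** maps elements to elements so that atoms go to atoms. It is **onto** if every element and every atom of its codomain is an image. The **product** $S\times T$ has domain $\operatorname{dom}S\times\operatorname{dom}T$, and contains an atom iff its two projections are atoms of $S$ and $T$.

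An onto homomorphism between structures with equally many elements is an isomorphism. We view the body of a clause $C$ as a structure on its variables, and write $G_C$ for its skeleton.

**Definition 2.** A **violation** of $C\in\Sigma$ in $A$ is a homomorphism from the body of $C$ to $A$ that sends the head to an atom not in $A$. A structure is **closed** if it has no violation. The **closure** $cl(A)$ is the least closed structure containing $A$.

The closure is obtained by forward chaining, and $\Sigma\models p\to q$ iff $q\in cl(p)$. Hence one entailment query per possible atom suffices to compute $cl(A)$ and to decide whether $A$ is closed.

**Definition 3.** Let $R$ be extensional. The pair $(R,j)$ is a **key** of $A$ if no two distinct $R$-atoms of $A$ have the same $j$th argument. The set of keys of $A$ is $K(A)$. Let $K$ be any set of such pairs. A set $U\subseteq\operatorname{dom}A$ is **$K$-stable** if, for all $(R,j)\in K$, every $R$-atom $\alpha$ of $A$ with $\alpha[j]\in U$ has all its arguments in $U$. The least $K$-stable set containing $U$ is $\langle U\rangle_K$.

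**Definition 4.** A structure $A$ is **$r$-rooted** if $\langle U\rangle_{K(A)}=\operatorname{dom}A$ for some set $U$ of at most $r$ elements, called **roots**. The class $KH_{k,r}$ of **key-determinate** programs consists of the programs of arity at most $k$ in which the body of every clause is $r$-rooted.

For example, let $comp(l,h,t)$ say that the list $l$ has head $h$ and tail $t$. The body of
$$comp(x,h,x'),\ comp(z,h,z'),\ append(x',y,z')\to append(x,y,z)$$
has the key $(comp,1)$ and the roots $x,y,z$.

More generally, suppose that the data satisfy some keys. Suppose also that, after the head and $i$ literals of a clause, every new variable is introduced by a literal whose key argument is already bound. This is the case of $i$-determinacy (Reddy & Tadepalli, 1998) in which the determinate literals are extensional and have one input. Once variables that the keys force to be equal are identified, the body is $k(i+1)$-rooted. Definition 4 itself is purely syntactic. Different clauses may use different keys, and the data need not satisfy any.

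**Proposition 5.**

(a) *The preimage of a $K$-stable set under a homomorphism is $K$-stable.*

(b) *If $K\subseteq K(S)$, two homomorphisms into $S$ that agree on $U$ agree on $\langle U\rangle_K$.*

(c) *A common key of $S$ and $T$ is a key of every substructure of $S\times T$.*

(d) *If $h:T\to S$ is onto, $K(T)\subseteq K(S)$, and $T$ is $r$-rooted, then $S$ is $r$-rooted.*

*Proof.* Parts (a) and (c) are immediate. For (b), the set on which the homomorphisms agree is $K$-stable. For (d), let $U$ be the roots of $T$. The preimage of $\langle h(U)\rangle_{K(S)}$ contains $U$ and is $K(T)$-stable, so it is all of $\operatorname{dom}T$. □

**Definition 6.** A homomorphism $h:B\to A$ is **faithful** if, for every intensional atom $\alpha$ over $\operatorname{dom}B$, we have $\alpha\in B$ iff $h(\alpha)\in A$. Given a skeleton $T$ and a homomorphism $\pi:T\to A^\circ$, the **pullback** $\pi^*A$ is $T$ together with all intensional atoms $\alpha$ such that $\pi(\alpha)\in A$.

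Thus $\pi:\pi^*A\to A$ is faithful. Compositions of faithful homomorphisms are faithful. Since heads are intensional, we also have the following.

**Proposition 7.** *Let $h:B\to A$ be faithful and let $\sigma:G_C\to B^\circ$ be a homomorphism. Then $\sigma$ is a violation of $C$ in $B$ iff $h\sigma$ is a violation of $C$ in $A$.*

## 3 Learning Recursive Horn Programs

In Sections 3.1–3.4, $k$ and $r$ are constants. The target $\Sigma\in KH_{k,r}$ has $m$ clauses, each with at most $v$ variables, where $v\ge1$. For each clause $C$ we fix a tuple $\bar x_C$ of roots and put $K_C=K(G_C)$.

### 3.1 The Learning Model

We use exact learning (Angluin, 1988) from entailment (Frazier & Pitt, 1993). An *entailment query* asks whether $\Sigma\models p\to q$, for any clause the learner chooses. An *equivalence query* presents a program $H$. The answer is *yes* if $H$ and $\Sigma$ are logically equivalent, and otherwise it is a clause entailed by exactly one of them. The learner must eventually receive *yes*. It runs in polynomial time if, at every point, the time used is polynomial in $s$, the size of $\Sigma$, and the size of the largest counterexample so far.

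At first we assume that the learner knows the extensional predicates and a number $N\ge v$. Theorem 18 removes both assumptions.

### 3.2 The Learning Algorithm

The algorithm RLearn is shown in Figure 1. It keeps a collection $\mathcal S$ of skeletons. For each $S\in\mathcal S$ it keeps a list $L_S$, whose entries are sets of intensional atoms over $\operatorname{dom}S$. The hypothesis states the consequences of $S\cup X$ for each entry $X$. It is always entailed by $\Sigma$, so all counterexamples are positive.

The procedure Normalize generalizes the skeleton of a structure $A$ that is not closed. It tries skeletons $T$ that map to $A^\circ$, and takes the intensional atoms *from $A$ alone*. By Proposition 7, every violation in the result then lies over a violation in $A$. Two kinds of skeleton are tried.

**Definition 8.** A **probe** of $A$ is a skeleton $T$ with a homomorphism $\pi:T\to A^\circ$, of one of the following forms.

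*Split probes.* For each $c\in\operatorname{dom}A$ there is a probe $T_c$ with these elements:

- each $a\in\operatorname{dom}A$ other than $c$, which has **rank** $\infty$;
- each tuple $(a,d,\alpha,j)$, where $1\le d\le N$, $\alpha$ is an atom of $A^\circ$, and $\alpha[j]=a$. This tuple has rank $d$.

In both cases $\pi$ sends the element to $a$. An atom $\beta$ belongs to $T_c$ iff $\alpha=\pi(\beta)$ is an atom of $A^\circ$ and the following holds for every position $j$: if $\beta[j]=(\alpha[j],d,\alpha,j)$, then some argument of $\beta$ has rank less than $d$.

*Product probes.* Let $S\in\mathcal S$, and let $U$ be a set of at most $r$ elements of $S\times A^\circ$. The probe is the substructure of $S\times A^\circ$ induced on $\langle U\rangle_{K(S)\cap K(A)}$, and $\pi$ is the second projection.

```
RLearn(N)
(1)  𝒮 = {};  H = {}
(2)  while the equivalence query on H returns p → q do
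(3)     D = p
(4)     (S, Y, h) = Normalize(D)
(5)     if some X in L_S has X ⊆ Y and cl(S ∪ X) ⊄ S ∪ Y
(6)        then add h(cl(S ∪ X)) to D and go to line 4
(7)     if some X in L_S has X ⊄ Y and S ∪ (X ∩ Y) not closed
(8)        then replace the first such X by X ∩ Y
(9)        else append Y to L_S
(10)    H = { S ∪ X → α : S in 𝒮, X in L_S, α in cl(S ∪ X) − (S ∪ X) }
(11) return H

Normalize(D)
(12) A = Shrink(D);  h = the inclusion of A in D
(13) while some probe (T, π) of A has π*A not closed
           and B = Shrink(π*A) has |B| > |A| do
(14)    h = hπ restricted to B;  A = B
(15) if the domain of a product probe, formed with some S in 𝒮,
           is the graph of an isomorphism between S and A°
(16)    then rename A along it so that A° = S, adjusting h
(17)    else S = A°;  add S to 𝒮 with an empty list L_S
(18) return (S, the intensional atoms of A, h)

Shrink(A)
(19) while deleting one element (with its atoms) or one extensional
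           atom leaves A not closed, make such a deletion
(20) return A
```

**Fig. 1.** The RLearn algorithm. The symbol ⊄ means "is not a subset of".

Lines 5–6 apply a hypothesis clause to the counterexample only when Normalize has already found the match. This is why no subsumption test is needed.

Several ingredients come from earlier work. Lines 7–9 are the update of Angluin et al. (1992). Reducing examples and products by queries is used by Reddy and Tadepalli (1997) and Khardon (1999). The ranks in a split probe record a run of the arc-consistency procedure (see Feder & Vardi, 1998). Pairing elements with incident atoms is also the basis of the gap and frontier constructions of Nešetřil and Tardif (2000) and ten Cate and Dalmau (2021).

### 3.3 An Example

Let $f$ and $g$ be extensional, and let $\Sigma$ consist of
$$C_1:\quad g(x,y),\ g(y,z),\ Q(z)\to Q(x),$$
$$C_2:\quad f(x_0,x_1),\ f(x_1,x_2),\ \dots,\ f(x_5,x_0),\ P(x_1)\to P(x_0).$$

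Suppose the first counterexample is $g(a,b),g(b,b),Q(b)\to Q(a)$. Shrink can delete nothing. The only violation identifies $y$ and $z$. A split probe separates them, giving $g(a,b'),g(b',b''),Q(b'),Q(b'')$. The path is stored as a skeleton, with the entry $\{Q(b'),Q(b'')\}$.

Suppose the next counterexample is $g(a,a),g(a,b),Q(b)\to Q(a)$. It is normalized to the same path, with $Q$ true only at its end. Line 8 intersects the two sets of atoms, and $C_1$ has been learned.

Now let the counterexample be $f(a,b),f(b,a),P(b)\to P(a)$. Split probes do not help here, because a cycle of length 6 looks locally the same as a cycle of length 2. The short cycle is stored. If a later counterexample is a cycle of length 3, its product with the stored cycle has length 6, and Normalize obtains the skeleton of $C_2$.

The analysis follows this example. Splitting succeeds until part of the target body looks locally like the example, and from then on products succeed.

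### 3.4 Learnability of $KH_{k,r}$

We first show that each counterexample is processed in polynomial time (Lemmas 9 and 10). We then determine what follows when split probes make no progress (Lemma 13). This is used to bound the number of skeletons (Lemma 15) and the length of each list (Lemma 16). Theorems 17 and 18 combine these bounds.

Call a structure $A$ **critical** if it is not closed and every violation in it is onto as a homomorphism $G_C\to A^\circ$. A critical structure has at most $v$ elements.

**Lemma 9.** *If $D$ is not closed, then for any $N$ the loop of* Normalize$(D)$ *makes at most $v$ iterations. At line 15, $A$ is critical and $h:A\to D$ is faithful. Moreover, every probe $(T,\pi)$ of $A$ whose pullback is not closed has a substructure that $\pi$ maps isomorphically onto $A^\circ$.*

*Proof.* The output of Shrink is critical, since an element or extensional atom missed by a violation could still be deleted. Its inclusion in the input is faithful. So $A$ is always critical and $h$ is always faithful. Each iteration increases $|A|$, which is at most $v$.

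At line 15, suppose $\pi^*A$ is not closed, and let $B=\text{Shrink}(\pi^*A)$. Take a violation $\sigma$ in $B$. By Proposition 7, $\pi\sigma$ is a violation in $A$, so it is onto. Hence $\pi$ maps $B^\circ$ onto $A^\circ$. Since the loop has ended, $|B|\le|A|$, and this map is an isomorphism. □

**Lemma 10.** *For any $N$, the structure $D$ at line 4 is not closed. The time spent on one counterexample is polynomial in its size, $s$, $v$, $N$, and the number of earlier counterexamples.*

*Proof.* At line 6, $h$ is a homomorphism from $S\cup X$ to $D$, so the added atoms follow from $D$ by clauses of $H$. By induction, all atoms of $D$ follow from $p$ by $H$. Therefore $q\notin D$, whereas $q\in cl(p)\subseteq cl(D)$.

An atom of $cl(S\cup X)$ outside $S\cup Y$ is intensional, and by faithfulness its image is not in $D$. So line 6 always adds a new atom. As the domain of $D$ is fixed, this happens polynomially often.

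Each counterexample adds at most one list entry. It also adds at most one skeleton, since a new skeleton has an empty list and leads directly to line 9. There are at most $v+|\mathcal S|(v^2+1)^r$ probes. Each has at most $v^2+Nksv^k$ elements, and hence polynomially many possible atoms. Lemma 9 now gives the time bound. □

For Lemmas 13–16 we assume $N\ge v$. The next definition makes precise what it means to look locally like $A$.

**Definition 11.** Let $\pi:T\to A^\circ$ be a homomorphism, let $Z\subseteq\operatorname{dom}T$, and let $z\in Z$. A **demand** at $z$ is a pair $(\alpha,j)$, where $\alpha$ is an atom of $A^\circ$ and $\alpha[j]=\pi(z)$. It is **met in $Z$** if $T$ has an atom $\beta$ with $\pi(\beta)=\alpha$, $\beta[j]=z$, and all arguments in $Z$. The set $Z$ is a **cover** for $\pi$ if $\pi(Z)=\operatorname{dom}A$ and every demand at every $z\in Z$ is met in $Z$.

In particular, the domain of a substructure mapped isomorphically onto $A^\circ$ is a cover.

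**Lemma 12.** *If $Z$ is a cover for $\pi:T\to A^\circ$, then $K(T)\subseteq K(A)$ and $Z$ is $K(T)$-stable.*

*Proof.* Let $(R,j)\in K(T)$. Suppose two $R$-atoms of $A$ have the same $j$th argument $a$, and choose $z\in Z$ with $\pi(z)=a$. Both atoms are images of $R$-atoms with $j$th argument $z$. There is only one such atom in $T$, so the two are equal.

Next let $\beta$ be an $R$-atom of $T$ with $\beta[j]\in Z$. The demand $(\pi(\beta),j)$ at $\beta[j]$ is met by an atom with all arguments in $Z$. Since $(R,j)$ is a key, that atom is $\beta$. □

**Lemma 13.** *At line 15, every violation $\theta:G_C\to A^\circ$ has a cover. Consequently $K_C\subseteq K(A)$.*

*Proof.* First, no split probe has a cover. A cover $Z$ in $T_c$ would contain an element mapped to $c$, and all such elements have finite rank. Let $(a,d,\alpha,j)$ have the least rank in $Z$. An atom meeting the demand $(\alpha,j)$ at this element has an argument of smaller rank, which cannot be in $Z$. By Lemma 9, it follows that all split probes have closed pullbacks.

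Now suppose that $\theta$ has no cover. Start with $Z=\operatorname{dom}G_C$. While some $z\in Z$ has a demand $(\alpha,j)$ that is not met in $Z$, remove $z$. If this is the $d$th removal, put
$$\sigma(z)=(\theta(z),d,\alpha,j).$$
Here $d\le v\le N$. When the process stops, all demands in $Z$ are met. Since $Z$ is not a cover, some $c\in\operatorname{dom}A$ is not in $\theta(Z)$. Put $\sigma(z)=\theta(z)$ for the remaining variables. Then $\sigma$ maps the variables into $T_c$, and $\pi\sigma=\theta$.

We check that $\sigma$ is a homomorphism. Let $\beta$ be an atom of $G_C$, let $\alpha=\theta(\beta)$, and suppose $\sigma(\beta[j])=(\alpha[j],d,\alpha,j)$. When $\beta[j]$ was removed, the demand $(\alpha,j)$ was not met, not even by $\beta$. So some argument of $\beta$ had been removed earlier, and its image has rank less than $d$. Hence $\sigma(\beta)\in T_c$.

By Proposition 7, $\sigma$ is a violation in the pullback on $T_c$, which is a contradiction. The last claim follows from Lemma 12. □

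A recursive clause may match its own body at places other than its roots. We therefore classify a violation by a second tuple of variables, lying in a minimal part of the body that still maps onto the example.

**Definition 14.** Let $\theta$ be a violation of $C$ in $A$, with cover $Z_0$. Choose $Z\subseteq Z_0$ minimal subject to being $K_C$-stable and satisfying $\theta(Z)=\operatorname{dom}A$. Choose a tuple $\bar y$ in $Z$ with $\theta(\bar y)=\theta(\bar x_C)$. Any pair $(C,\bar y)$ obtained in this way is a **label** of $\theta$.

The set $Z$ exists because $Z_0$ is itself $K_C$-stable. There are at most $mv^r$ possible labels. When line 17 stores $A^\circ$, we assign to it one label of one violation in $A$. Labels are used only in the analysis.

**Lemma 15.** *Suppose that at line 15 some violation in $A$ has the label assigned to a stored skeleton $S$. Then $|S|<|A|$, or the test in line 15 succeeds. Consequently $|\mathcal S|\le(v+1)mv^r$.*

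*Proof.* Let $\theta$ be the violation in $A$, with label $(C,\bar y)$ and sets $Z\subseteq Z_0$ as in Definition 14. Let $\tau:G_C\to S$ be the violation from which $S$ received its label. Both maps are onto, and both identify $\bar y$ with $\bar x_C$. Put
$$K=K(S)\cap K(A),\qquad \sigma=(\tau,\theta):G_C\to S\times A^\circ,\qquad J=\sigma(\operatorname{dom}G_C).$$
By Lemma 13, $K_C\subseteq K$. We use the following fact.

(∗) *If $z\in Z$, $(R,j)\in K$, and $\gamma$ is an $R$-atom of $S\times A^\circ$ with $\gamma[j]=\sigma(z)$, then $\gamma=\sigma(\beta)$ for an atom $\beta$ of $G_C$ with $\beta[j]=z$.*

Indeed, the second projection of $\gamma$ gives a demand at $z$. Since $z\in Z_0$, it is met by some atom $\beta$. The $R$-atoms $\sigma(\beta)$ and $\gamma$ have the same $j$th argument, so they are equal by Proposition 5(c).

*Step 1: $\sigma(Z)=J$.* By (∗) and the stability of $Z$, the set $\sigma(Z)$ is $K_C$-stable. It contains $\sigma(\bar y)=\sigma(\bar x_C)$. Its preimage is thus $K_C$-stable and contains the roots, so the preimage contains every variable.

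*Step 2: $J$ is the domain of a product probe.* By Step 1 and (∗), $J$ is $K$-stable, so it contains $\langle\sigma(\bar x_C)\rangle_K$. Conversely, the preimage of $\langle\sigma(\bar x_C)\rangle_K$ is $K_C$-stable and contains the roots. Therefore $J=\langle\sigma(\bar x_C)\rangle_K$. Let $(T,\pi)$ be the probe with this domain.

*Step 3: $\pi$ is a bijection from $J$ to $\operatorname{dom}A$.* Since $\pi\sigma=\theta$, the pullback $\pi^*A$ is not closed. By Lemma 9, some substructure of $T$ is mapped isomorphically onto $A^\circ$. Its domain $W$ is a cover. As $K_C\subseteq K\subseteq K(T)$, Lemma 12 shows that $W$ is $K_C$-stable in $T$.

Hence $Z'=Z\cap\sigma^{-1}(W)$ is $K_C$-stable. Step 1 gives $\sigma(Z')=W$, and so $\theta(Z')=\operatorname{dom}A$. By the minimality of $Z$, we have $Z'=Z$. Thus $J=\sigma(Z)=W$.

By Step 3 there is a map $g:\operatorname{dom}A\to\operatorname{dom}S$ with $g\theta=\tau$. It is a homomorphism from $A^\circ$ because $\theta$ is onto, and it is onto because $\tau$ is. So either $|S|<|A|$ or $g$ is an isomorphism. In the second case $J=\{(g(a),a):a\in\operatorname{dom}A\}$ passes the test in line 15.

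It follows that the skeletons stored with any one label have strictly increasing sizes, all between $0$ and $v$. □

The next lemma applies the counting argument of Angluin et al. (1992) to a single skeleton.

**Lemma 16.** *Every list $L_S$ has at most $mv^r$ entries.*

*Proof.* An *instance* is a clause $C\in\Sigma$ with a homomorphism $G_C\to S$. Its *premise* is the image of the intensional atoms of the body, and its *conclusion* is the image of the head. A set $X$ *violates* the instance if it contains the premise but not the conclusion. Thus $S\cup X$ fails to be closed exactly when $X$ violates an instance. If $X\cap Y$ violates an instance, then $X$ or $Y$ does.

Suppose that at line 7 the set $Y$ violates an instance whose premise is contained in an entry $X$. We claim that $X$ passes the test of that line. Certainly $X\cap Y$ violates the instance. The conclusion lies in $cl(S\cup X)$ and not in $Y$. Since the test of line 5 failed, $X\not\subseteq Y$, as claimed.

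We maintain the invariant that *if an entry violates an instance, then no earlier entry contains its premise.* Appending $Y$ preserves it, by the claim. Now suppose $X$ is replaced by $X\cap Y$. The invariant for later entries is unaffected, since $X$ only shrinks. An instance violated by $X\cap Y$ is violated by $X$ or by $Y$. In the first case the invariant already applies. In the second, an earlier entry containing the premise would have passed the test before $X$.

Every entry violates some instance, and by the invariant no two entries violate the same one. Each entry is an intersection of sets returned by Normalize, so any instance it violates is violated by one of those sets. For such an instance, Lemma 13 gives $K_C\subseteq K(S)$. By Proposition 5(b), the instance is then determined by $C$ and the images of the roots. There are at most $mv^r$ choices. □

**Theorem 17.** *If $N\ge v$, then* RLearn$(N)$ *exactly learns $\Sigma$ with at most*
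$$1+(v+1)\,m^2v^{2r}\,(sv^k+1)$$
*equivalence queries. Its running time is polynomial in $s$, $m$, $N$, and the size of the largest counterexample. Every hypothesis is in $KH_{k,r}$ and is entailed by $\Sigma$.*

*Proof.* Each counterexample creates an entry or makes one strictly smaller. By Lemmas 15 and 16, at most $(v+1)m^2v^{2r}$ entries are created, and each starts with at most $sv^k$ atoms. This bounds the number of queries, and Lemma 10 bounds the time. Each stored skeleton is $r$-rooted by Lemmas 9 and 13 and Proposition 5(d). □

**Theorem 18.** *For all constants $k$ and $r$, the class $KH_{k,r}$ is exactly learnable in polynomial time from equivalence and entailment queries, with hypotheses in $KH_{k,r}$. The learner needs to know only the predicate symbols and their arities.*

*Proof.* To remove the bound $N$, run RLearn with $N=1,2,4,\dots$. Abandon a run if it stores a skeleton that is not $r$-rooted, which can be tested in polynomial time. Also abandon it if it exceeds the query bound of Theorem 17 computed with $m=v=N$. Each run takes polynomial time by Lemma 10, and no run with $N\ge\max(m,v)$ is abandoned.

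To discover the intensional predicates, keep a set $I$, initially empty, and treat all predicates outside $I$ as extensional. Compute the closure of the body of each counterexample when it arrives. Whenever any closure computation derives a new atom whose predicate is outside $I$, add that predicate to $I$ and restart. There are at most $s$ restarts.

Let $\Sigma_I$ consist of the clauses of $\Sigma$ whose head predicates are in $I$. Its bodies are still $r$-rooted, because treating more predicates as extensional only adds keys. Until a restart, every computed closure is also the closure under $\Sigma_I$, and every counterexample is entailed by $\Sigma_I$. So the execution between restarts is part of a valid execution with target $\Sigma_I$, and it obeys the same bounds. □

### 3.5 Programs That Derive Their Determinate Literals

For acyclic programs, Reddy and Tadepalli (1998) do not require determinate literals to be extensional. We now show that this requirement matters once recursion is allowed, even if the determinate predicates remain functional in everything derived from the counterexamples. The adversary argument is in the style of Angluin (1990).

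Fix an integer $\ell\ge1$, and let $n$ be large. Constants in $O(\cdot)$ may depend on $\ell$. Put
$$[n]=\{1,\dots,n\},\qquad M=n^\ell,\qquad t=\lceil3\log_2M\rceil+1.$$
Let $\mathcal P$ consist of the first $\ell t^2\lceil\log_2n\rceil$ primes.

We use two kinds of **boxes** $U=U_1\times\dots\times U_\ell\subseteq[n]^\ell$. A **cell** of a prime $\rho\in\mathcal P$ is a product of residue classes modulo $\rho$. A **puncture** is a box $U^{j,b}=\{w:w_j\ne b\}$. There are $(\log n)^{O(1)}$ cells and $\ell n$ punctures.

The binary predicates are $E$ and one predicate $f_U$ for each box. The unary predicates are $P$, $O$, and $V_{j,b}$ for $j\le\ell$ and $b\in[n]$. A structure is **legal** if every $f_U$ is a partial function in it. As a guide, think of an element as a subset of $[n]^\ell$. Then $f_U$ intersects it with $U$, $O$ marks the empty set, and $V_{j,b}(y)$ says that no point of $y$ has $j$th coordinate $b$.

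Let $\Delta$ consist of the following clauses, for all applicable indices.

1. $f_U(y,y'),\,V_{j,b}(y)\to V_{j,b}(y')$.
2. $f_U(y,y')\to V_{j,b}(y')$, if $b\notin U_j$.
3. $f_U(y,y'),\,V_{j,b}(y')\to V_{j,b}(y)$, if $U=U^{j,b'}$ with $b'\ne b$.
4. $O(o),\,\{V_{j,b}(y):j\le\ell,\ b\notin U_j\}\to f_U(y,y)$.
5. $O(o),\,\{V_{j,b}(y):b\in U_j\}\to f_U(y,o)$, for each $j$.
6. $O(o)\to V_{j,b}(o)$ and $O(o)\to P(o)$.
7. $\{f_U(y,y_U),P(y_U):U\text{ a cell of }\rho\}\to P(y)$, for each $\rho\in\mathcal P$.
8. $f_U(y,y'),f_U(y,y'')\to E(y',y'')$ and $E(y,y')\to E(y',y)$. Also, for each predicate and position, the clause that replaces an argument $y$ by $y'$ when $E(y,y')$ holds.

A **secret** is a tuple $\kappa=(\kappa_1,\dots,\kappa_\ell)$ of subsets of $[n]$. The clause $C_\kappa$ has head $P(x)$. Its body contains $O(o)$ and an atom $f_U(x,x_U)$ for every cell $U$. For each $j$, it also contains a path from $x$ through fresh variables, whose edges are the predicates $f_{U^{j,b}}$ for $b\in\kappa_j$, in increasing order. The target is $\Sigma_\kappa=\Delta\cup\{C_\kappa\}$.

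This program has $O(n^2)$ literals. Its bodies would be 3-rooted if the $f_U$ counted as extensional. On legal structures its clauses are 1-determinate: once the head and one literal are matched, the remaining literals, in a suitable order, have at most one match each.

For $w\in[n]^\ell$, let $R_w$ be the clause
$$O(o),\ \{V_{j,b}(y):j\le\ell,\ b\ne w_j\}\to P(y),$$
and let $\Gamma=\Delta\cup\{R_w:w\in[n]^\ell\}$.

**Lemma 19.** *Every $\Sigma_\kappa$ entails every $R_w$, and the closure of the body of $R_w$ under $\Sigma_\kappa$ is legal. No $R_w$ is entailed by the other clauses of $\Gamma$.*

*Proof.* Start from the body of $R_w$. Clauses 4–6 derive $P(o)$, all $V_{j,b}(o)$, and all $f_U(o,o)$. They also derive $f_U(y,y)$ if $w\in U$, and $f_U(y,o)$ if $w\notin U$. Every $f_U$ is now total on $\{y,o\}$. The binary atoms of $C_\kappa$ form a tree directed away from $x$, so $C_\kappa$ derives $P(y)$.

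Let $S_w$ consist of the body of $R_w$, the atoms just listed other than $P(y)$, and $E(y,y),E(o,o)$. Inspection of clauses 1–8 shows that $S_w$ satisfies $\Delta$. For clause 7, the cell containing $w$ sends $y$ to itself, where $P$ is false. The structure $S_w$ violates $R_w$. It satisfies $R_{w'}$ for $w'\ne w$, because it contains $P(o)$ and none of the atoms $V_{j,w_j}(y)$. Finally, $S_w\cup\{P(y)\}$ is a legal model of $\Sigma_\kappa$. □

**Lemma 20.** *A model $D$ of $\Gamma$ with at most $M$ elements violates $C_\kappa$ for at most a fraction $M^22^{-t}$ of all secrets.*

*Proof.* Fix an element $a$ such that, for some secret, a violation sends $x$ to $a$. Then $P(a)\notin D$. Put $B_j=\{b:V_{j,b}(a)\notin D\}$.

Suppose that $|B_j|<t$ for all $j$. There are fewer than $\ell t^2$ positive differences between members of a common $B_j$, and each has at most $\log_2n$ prime divisors. So some $\rho\in\mathcal P$ divides none of them. Let $U$ be a cell of $\rho$, and let $a_U$ be the image of $x_U$. By clauses 1 and 2, $V_{j,b}(a_U)$ holds unless $b\in B_j\cap U_j$. Each of these intersections has at most one member, so some $R_w$ yields $P(a_U)$. Clause 7 then yields $P(a)$, a contradiction.

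Hence there is a $j$, depending only on $D$ and $a$, with $|B_j|\ge t$. Consider any violation of any $C_\kappa$ that sends $x$ to $a$, and let $z$ be the image of the end of the $j$th path. For $b\in B_j$,
$$b\in\kappa_j\iff V_{j,b}(z)\in D.$$
The forward direction follows from clauses 2 and 1. Conversely, if $b\notin\kappa_j$, clause 3 would carry $V_{j,b}(z)$ back along the path to $a$.

Thus $z$ determines $\kappa_j\cap B_j$. Each pair $(a,z)$ therefore accounts for at most a fraction $2^{-t}$ of the secrets. □

**Theorem 21.** *For every $\ell$, every sufficiently large $n$, and every deterministic learner whose hypotheses are function-free Horn programs over these predicates, there are a target $\Sigma_\kappa$ with $O(n^2)$ literals and a teacher such that:*

(a) *no equivalence query is answered* yes *while the total length of the queries is less than $n^\ell$;*

(b) *during that time, every counterexample has a body with legal closure, and is either positive with $O(n)$ literals or an instance of a clause of the current hypothesis.*

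*Consequently, no such learner runs in time polynomial in the sizes of the target and of the largest positive counterexample.*

*Proof.* The teacher keeps a set of possible secrets and answers entailment queries according to $\Gamma$. A positive answer is correct for all secrets, by Lemma 19. For a negative answer to $p\to q$, let $D$ be the closure of $p$ under $\Gamma$. The teacher discards every $\kappa$ for which $D$ violates $C_\kappa$. The answer is correct for the remaining secrets.

Consider an equivalence query on $H$. Suppose first that some clause $p\to q$ of $H$ is not entailed by $\Gamma$. The teacher forms $D$ and discards secrets as before. By clause 8, $E$ together with the identity is an equivalence relation on $D$ that all atoms respect. Let $\theta$ map each element to a representative of its class. Then $\theta(p)\subseteq D$ and $\theta(q)\notin D$. So $\theta(p)\to\theta(q)$ is a counterexample for every remaining secret, and the teacher returns it. The closure of its body lies in the substructure of $D$ on the representatives, which is legal.

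Suppose instead that $\Gamma\models H$. Derive each clause of $H$ from $\Gamma$ by forward chaining. Every useful application of a clause $R_w$ adds $P$ to a new variable. Since $H$ has length less than $M$, it follows from $\Delta$ and fewer than $M$ of the $M$ clauses $R_w$. By Lemma 19, an unused $R_w$ is a positive counterexample for every secret, and its body has legal closure. The teacher returns it.

While the total length is below $M$, there are fewer than $M$ queries, each with fewer than $M$ variables. By Lemma 20, the fraction of secrets discarded is at most $M^32^{-t}\le1/2$. So some secret is consistent with all the answers. The last statement follows because $\ell$ is arbitrary. □

## 4 Discussion and Conclusions

We have shown that key-determinate Horn programs are learnable in polynomial time with no condition on their recursion. The learner never identifies which consequence of an example is derived first. It only needs the skeletons of its normalized examples to range over a small set, and the keys guarantee this.

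The result applies to recursive goal-decomposition rules such as
$$on(y,x,s_0),\ before(s_0,s_1),\ before(s_1,s_2),\ makeClear(y,s_0,s_1),\ putOnTable(y,s_1,s_2)\ \to\ makeClear(x,s_0,s_2).$$
Here conditions and subgoals are written with different predicates. A rule may have any number of subgoals, because a chain of situations has the key $(before,1)$ even though $before$ is not functional in the data. It may also mention a tower of any height. All its conditions refer to one situation, so $(on,2)$ is a key of the body.

There are three limitations. First, Theorem 18 does not cover function symbols, or determinate literals that need several inputs within one clause. Our class is therefore incomparable with that of Reddy and Tadepalli (1998). It is also incomparable with that of Konev et al. (2018), whose trees may branch on a single predicate. We do not know whether extensional determinate literals with several inputs can be allowed.

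Second, although our hypotheses are key-determinate, the split probes need not satisfy the keys. The entailment model permits such queries, but a teacher who can judge only physically possible states could not answer them. Whether the class is learnable from such a teacher is open.

Third, Theorem 21 measures the learner against the target and the positive counterexamples, a standard that RLearn meets. It does not exclude a learner that enlarges its time allowance by proposing ever longer false clauses and receiving them back as counterexamples.

## References

Angluin, D. (1988). Queries and concept learning. *Machine Learning*, *2*, 319–342.

Angluin, D. (1990). Negative results for equivalence queries. *Machine Learning*, *5*, 121–150.

Angluin, D., Frazier, M., & Pitt, L. (1992). Learning conjunctions of Horn clauses. *Machine Learning*, *9*, 147–164.

Arias, M., & Khardon, R. (2002). Learning closed Horn expressions. *Information and Computation*, *178*, 214–240.

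Arimura, H. (1997). Learning acyclic first-order Horn sentences from entailment. In *Proceedings of the Eighth International Workshop on Algorithmic Learning Theory*, pp. 432–445.

Cohen, W. (1995a). Pac-learning recursive logic programs: Efficient algorithms. *Journal of Artificial Intelligence Research*, *2*, 501–539.

Cohen, W. (1995b). Pac-learning recursive logic programs: Negative results. *Journal of Artificial Intelligence Research*, *2*, 541–573.

Feder, T., & Vardi, M. (1998). The computational structure of monotone monadic SNP and constraint satisfaction: A study through Datalog and group theory. *SIAM Journal on Computing*, *28*, 57–104.

Frazier, M., & Pitt, L. (1993). Learning from entailment: An application to propositional Horn sentences. In *Proceedings of the Tenth International Conference on Machine Learning*, pp. 120–127.

Khardon, R. (1999). Learning function-free Horn expressions. *Machine Learning*, *37*, 241–275.

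Konev, B., Lutz, C., Ozaki, A., & Wolter, F. (2018). Exact learning of lightweight description logic ontologies. *Journal of Machine Learning Research*, *18*(201), 1–63.

Krishna Rao, M. R. K., & Sattar, A. (2001). Polynomial-time learnability of logic programs with local variables from entailment. *Theoretical Computer Science*, *268*, 179–198.

Nešetřil, J., & Tardif, C. (2000). Duality theorems for finite structures (characterising gaps and good characterisations). *Journal of Combinatorial Theory, Series B*, *80*, 80–97.

Reddy, C., & Tadepalli, P. (1997). Learning Horn definitions with equivalence and membership queries. In *Proceedings of the Seventh International Workshop on Inductive Logic Programming*.

Reddy, C., & Tadepalli, P. (1998). Learning first-order acyclic Horn programs from entailment. In *Proceedings of the Eighth International Conference on Inductive Logic Programming*.

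Selman, J., & Fern, A. (2011). Learning first-order definite theories via object-based queries. In *Proceedings of ECML PKDD 2011*.

ten Cate, B., & Dalmau, V. (2021). Conjunctive queries: Unique characterizations and exact learnability. In *Proceedings of the 24th International Conference on Database Theory*.
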